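# Minimax Regret of Smooth Contextual Bandits for Every Number of Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-armed contextual bandits with $\beta$-Hölder rewards and margin exponent $\alpha$, where $T$ rounds are played in $M$ batches. The optimal tradeoff between batches and regret was known for $\beta\le1$. We determine it, up to logarithmic factors, for $\beta>1$. Under the standard smoothness, density and margin conditions, the minimax regret for $K\ge3$ is $\tilde\Theta(T^{1/s_M})$, where $s_M$ follows an explicit recursion with three branches. For $\alpha\beta\le1$ the exponent has the familiar form $(1-\gamma)/(1-\gamma^M)$. For $\alpha\beta>1$ it has this form for no value of $\gamma$. Our algorithm pulls arms that it has already eliminated, in small balls whose radius is set by the regret budget. We also show that $\Theta(\log\log T)$ batches are necessary and sufficient to match the sequential regret, and that regular decision regions restore the familiar exponent for all $K\ge2$ and $\alpha\beta\le d$.

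## 1 Introduction

A clinical trial assigns treatments from patient covariates, but it usually learns outcomes one cohort at a time. When the response depends smoothly on the covariates, each cohort is informative about patients who resemble its members only roughly. We ask how much this smoothness helps when the number of cohorts is small.

Let the contexts have dimension $d$ and put $\gamma=\beta(1+\alpha)/(2\beta+d)$. For $\beta\le1$ and $\alpha\beta\le1$, Jiang and Ma (2024) proved that the minimax regret with $M$ batches is $\tilde\Theta(T^{(1-\gamma)/(1-\gamma^M)})$. Their algorithm averages rewards within bins, so it cannot use derivatives. For $\beta>1$, Hu, Kallus and Mao (2022) obtained the sequential rate $\tilde O(T^{1-\gamma}+1)$, assuming also that the region where each arm is optimal is regular. To our knowledge, the $M$-batch rate for $\beta>1$ has been open both with and without that assumption.

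There are three difficulties. (a) An arm may be competitive only on a thin part of an estimation window, so elimination leaves an ill-conditioned design. (b) Pulls just outside that part are informative but cost regret, so the accuracy reached in a batch depends on the regret budget as well as the batch length. (c) The total cost depends on how many windows contain such parts, and the margin condition controls only their probability.

We handle (a) with weights built from barycentric spanners, which need no conditioning assumption. For (b), we force samples around a few anchor points per window and interpolate between them. For (c), we prove a covering bound from the derivatives of the reward differences.

### 1.1 Main Contributions

- We find the minimax exponent for every $M$, $\beta>1$, $0<\alpha\le d$ and $K\ge3$, and for $K=2$ when $\alpha\beta\le1$ (Theorem 1). Outside a boundary case, choosing the batch sizes adaptively does not improve it.
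- We show that the exponent has a new form when $\alpha\beta>1$. Early batches learn at the full-information rate, intermediate ones are limited by the regret budget, and late ones need no forced samples. In every case $\Theta(\log\log T)$ batches match the sequential regret (Corollary 2).
- With regular decision regions, we prove the exponent $(1-\gamma)/(1-\gamma^M)$ for all $K\ge2$, $\beta>1$ and $\alpha\beta\le d$ (Theorem 3).

### 1.2 Related Work

Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) settled the sequential problem for $\beta\le1$. Our assumptions come from the classification theory of Audibert and Tsybakov (2007). For $\beta>1$, Hu et al. (2022, Theorem 4) showed that the regret rate increases if regularity of the decision regions is dropped. Later work on smooth rewards keeps that condition (Gur, Momeni and Wager, 2022; Zhang and Wang, 2026).

Batch–regret tradeoffs without contexts are due to Perchet et al. (2016) and Gao et al. (2019). The closest contextual result is that of Jiang and Ma (2024). Our treatment of adaptive grids uses the events of Gao et al. and, like Jiang and Ma, a mixture of instances.

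Several of our tools are borrowed. Forced sampling, and the extraction of an i.i.d. subsample from an arm's optimal region, appear in Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020), and with batches in Fan et al. (2023). Barycentric spanners are due to Awerbuch and Kleinberg (2008). Weights that balance variance against worst-case bias go back to Sacks and Ylvisaker (1978) and Donoho (1994). The covering bound uses a local scale in the manner of Fefferman and Phong (1978), and a restriction to lines as in Yomdin (1984).

### 1.3 Notation

We write $B(x,r)$ for the open Euclidean ball, and $\mathcal N(V,r)$ for the least number of such balls covering $V$. Constants $c,C>0$ depend only on $d,\alpha,\beta,K$ and the class constant $L$, and may change between lines. The notation $\tilde\Theta$ hides powers of $\log T$. Throughout, $T\ge2$, $1\le M\le T$, $\beta>1$ and $0<\alpha\le d$.

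## 2 Preliminaries

### 2.1 Contextual Bandit

The vectors $(X_t,Y_t(1),\dots,Y_t(K))$ are i.i.d. The context $X_t$ has an unknown law $P$ with support $S\subseteq[0,1]^d$. The reward $Y_t(a)\in[0,1]$ has conditional mean $f_a(X_t)$. The agent sees $X_t$, pulls $A_t$ and earns $Y_t=Y_t(A_t)$. The gap of arm $a$ is $\Delta_a(x)=\max_bf_b(x)-f_a(x)$, and the regret is $\mathbb E\sum_{t\le T}\Delta_{A_t}(X_t)$.

### 2.2 Smooth Models

Let $\kappa=\lceil\beta\rceil-1$. The class $\mathcal H(\beta,L)$ consists of functions $\mathbb R^d\to[0,1]$ whose partial derivatives of orders $1,\dots,\kappa$ are bounded by $L$, with those of order $\kappa$ being $(\beta-\kappa)$-Hölder with constant $L$.

Let $\Pi$ be the space of polynomials of degree at most $\kappa$, and let $D=\dim\Pi$. Weights $w_i$ on points $x_i$ *reproduce* $x$ if $\sum_iw_ip(x_i)=p(x)$ for all $p\in\Pi$. For such weights, Taylor's theorem gives a constant $L'$ with
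$$\Big|\sum_iw_if(x_i)-f(x)\Big|\le L'\sum_i|w_i|\,|x_i-x|^\beta,\qquad f\in\mathcal H(\beta,L).\tag{1}$$
A *spanner* of a bounded set $V$ is a subset of at most $D$ points that reproduces every $x\in V$ with weights in $[-2,2]$. One always exists (Lemma 10).

### 2.3 Batched Feedback Structure

A policy fixes a grid $0=t_0\le t_1\le\dots\le t_M=T$ in advance. In batch $l$, which consists of rounds $t_{l-1}<t\le t_l$, the action may depend on $X_1,\dots,X_t$, on a random seed, and on the rewards up to $t_{l-1}$. We call a grid *adaptive* if $t_l$ is instead chosen at time $t_{l-1}$ from the information then available.

## 3 Algorithm

**Batch Allocation Policy.** Define
$$\nu=\max\{\alpha,\min\{1,\alpha\beta\}\},\qquad q=2+\frac{d-\nu}{\beta},$$
$$\psi_0(s)=\frac{s}{q+\alpha},\qquad \psi_1(s)=\min\Big\{\frac{s}{2+d/\beta},\ \frac{s+d}{2+dq}\Big\},\qquad\psi=\max\{\psi_0,\psi_1\},$$
and the sequence
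$$s_0=0,\qquad s_{l+1}=1+(1+\alpha)\,\psi(s_l).\tag{2}$$
The sequence increases because $\psi$ does. The meaning of $\psi$ is that $R^s$ rounds and a regret budget $R$ suffice to resolve gaps of size $R^{-\psi(s)}$.

Let $R=T^{1/s_M}$ and $\lambda=C_0\log T$, with $C_0$ a large constant. Set
$$n_l=2\lceil\lambda R^{s_l}\rceil,\qquad\delta_l=R^{-\psi(s_l)},\qquad h_l=\delta_l^{1/\beta},\qquad r_l=(R^{s_l}\delta_l^2)^{-1/d},$$
and $t_l=\min\{T,t_{l-1}+n_l\}$. Then $t_M=T$. A batch is *completed* if $t_l<T$.

Batch $l$ is *forced* if $\psi_1(s_l)>\psi_0(s_l)$, and *plain* otherwise. Since $\psi_1(s)/s$ is nonincreasing, the forced batches come first.

The agent maintains active sets $\mathcal A_l(x)$ for $x\in[0,1]^d$, starting from $\mathcal A_1(x)=\{1,\dots,K\}$. When asked to choose from an empty set, it pulls arm 1.

**Algorithm 1 (Forced batch $l$).**

1. For $n_l/2$ rounds, pull uniformly from $\mathcal A_l(X_t)$. Let $\hat S$ be the union of the balls $B(X_t,r_l)$ over these rounds.
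2. Split $[0,1]^d$ into $\lceil1/h_l\rceil^d$ equal cubes. For each cube $Q$ and arm $a$, take a spanner of $\{x\in Q\cap\hat S:a\in\mathcal A_l(x)\}$. Its points are *anchors* of $a$.
3. For $n_l/2$ more rounds, pull uniformly among the arms that are active at $X_t$ or have an anchor $z$ with $X_t\in B(z,2r_l)$.
4. At each anchor $z$ of $a$, estimate $f_a(z)$ by least squares over $\Pi$, using the pulls of $a$ in $B(z,2r_l)$ from Step 3. Combine these estimates with the spanner weights to obtain $\hat f_a(x)$ for all $x\in\hat S$ and $a\in\mathcal A_l(x)$.
5. For $x\notin\hat S$, set $\mathcal A_{l+1}(x)=\emptyset$. For $x\in\hat S$, keep the active arms whose estimate is within $2C_1\delta_l$ of the largest. The constant $C_1\ge1$ is fixed in Appendix A.1.

The sets in Step 2 are semialgebraic, so the anchors can be chosen measurably.

**Algorithm 2 (Plain batch $l$).**

1. In every round, pull uniformly from $\mathcal A_l(X_t)$.
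2. For each $x$ and $a$, consider weights on this batch's pulls of $a$ that reproduce $x$, and set
$$W_{l,a}(x)=\min_w\Big\{\sqrt\lambda\,\|w\|_2+L'\sum_i|w_i|\,|X_i-x|^\beta\Big\}.$$
Let $\hat f_a(x)=\sum_iw_iY_i$ for the minimizer. If no such weights exist, set $W_{l,a}(x)=\infty$ and $\hat f_a(x)=0$.
3. Keep $a\in\mathcal A_l(x)$ if $\hat f_a(x)+W_{l,a}(x)\ge\hat f_b(x)-W_{l,b}(x)$ for every $b\in\mathcal A_l(x)$.

## 4 Theoretical Results

### 4.1 General Decision Regions

We use one constant $L\ge1$ in all the assumptions.

**Assumption 1 (Smoothness).** Every $f_a$ lies in $\mathcal H(\beta,L)$.

**Assumption 2 (Strong density).** $P$ has a density with values in $[1/L,L]$ on $S$, and $\mathrm{vol}(S\cap B(x,r))\ge r^d/L$ for all $x\in S$ and $r\le1$.

**Assumption 3 (Margin).** $P(0<\Delta_a(X)\le u)\le Lu^\alpha$ for every arm $a$ and every $u>0$.

A gap $u>0$ at a point of $S$ persists, within a factor of two, on a set of mass $cu^d$. If $\alpha>d$, positive gaps are therefore bounded away from zero, which is why we take $\alpha\le d$.

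Let $\mathcal R(T,M)$ be the minimax regret under Assumptions 1–3. The upper bounds below hold for every $L$. The lower bounds hold once $L$ exceeds a constant depending on $d,\alpha,\beta$.

**Theorem 1 (Minimax regret).** *For every $K\ge2$, the policy of Section 3 gives*
$$\mathcal R(T,M)\le CM(\log T)^{2K-1}\,T^{1/s_M}.$$
*If $K\ge3$ or $\alpha\beta\le1$, then*
$$\mathcal R(T,M)\ge c\,T^{1/s_M}.$$
*If in addition $\nu<d$, every policy with an adaptive grid has worst-case regret at least $cM^{-C}T^{1/s_M}$.*

**Corollary 2 (Number of batches).** *Suppose $K\ge3$ or $\alpha\beta\le1$. The sequence $s_M$ increases to $s_*=(q+\alpha)/(q-1)$, and $\mathcal R(T,T)=\tilde\Theta(T^{1/s_*})$. To come within a fixed, sufficiently large power of $\log T$ of this regret, $\Theta(\log\log T)$ batches are necessary and sufficient.*

If $\alpha\beta\le1$, then $q+\alpha=2+d/\beta$. Every batch is plain and $1/s_M=(1-\gamma)/(1-\gamma^M)$.

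If $\alpha\beta>1$, no number $g$ satisfies $1/s_M=(1-g)/(1-g^M)$ for all $M$. The case $M=2$ requires $g=\gamma$, while $M\to\infty$ requires $g=\gamma_*:=(1+\alpha)/(q+\alpha)<\gamma$.

### 4.2 Regular Decision Regions

The next condition is the one used by Hu et al. (2022).

**Assumption 4 (Regular regions).** Each set $S_a=\{x\in S:\Delta_a(x)=0\}$ satisfies $\mathrm{vol}(S_a\cap B(x,r))\ge r^d/L$ for all $x\in S_a$ and $r\le1$.

**Theorem 3.** *Let $K\ge2$ and $\alpha\beta\le d$. Under Assumptions 1–4, the minimax regret lies between*
$$c\,T^{\frac{1-\gamma}{1-\gamma^M}}\qquad\text{and}\qquad CM(\log T)\,T^{\frac{1-\gamma}{1-\gamma^M}}.$$
*If $\alpha\beta<d$, the lower bound holds for adaptive grids with an extra factor $M^{-C}$.*

The table lists the exponents for $d=2$, $\beta=2$ and $\alpha=1$. Here the first three batches use the three branches of $\psi$ in turn.

| | $M=2$ | $M=3$ | $M=4$ | $M\to\infty$ |
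|---|---|---|---|---|
| Theorem 1 | 3/5 | 21/43 | 147/319 | 3/7 |
| Theorem 3 | 3/5 | 9/19 | 27/65 | 1/3 |
| $(1-\gamma_*)/(1-\gamma_*^M)$ | 7/11 | 49/93 | 343/715 | 3/7 |

## 5 Proof Sketch

### 5.1 Counting the Difficult Windows

For $0<h\le1$, let $Z(h)$ be the set of $x\in S$ at which some arm $b$ has $\Delta_b(x)\ge h^\beta$ and satisfies one of the following:

- $\Delta_b(x)\le2h^\beta$;
- $\Delta_b(z)\le\Delta_b(x)/2$ for some $z\in B(x,2h)$.

In the first case, the gap needs bandwidth $h$ to be resolved. In the second, a forced pull may cost much more than a pull at its anchor. The next lemma shows that both occur only near a set of codimension $\nu$.

**Lemma 4 (Covering bound).** *With $\lambda_h=\log(2+1/h)$, we have $\mathcal N(Z(h),h)\le C\lambda_h^{2K-2}h^{\nu-d}$.*

For $\delta=h^\beta$, note that $h^{\nu-d}=\delta^{2-q}$.

### 5.2 Estimators From Forced Batches

**Proposition 5.** *With probability at least $1-C/T^2$, the following holds for every completed forced batch $l$. The set $\mathcal A_{l+1}(x)$ is nonempty for every $x\in S$. At every $x\in[0,1]^d$ where it is nonempty, it contains all optimal arms, and only arms with $\Delta_a(x)\le4C_1\delta_l$.*

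Each difficult window receives about $\delta_l^{-2}$ forced pulls, each of cost $O(r_l)$. Their total cost is about $\delta_l^{-q}r_l$. The branch $(s+d)/(2+dq)$ of $\psi_1$ is the condition that this be at most $R$.

### 5.3 Estimators From Plain Batches

**Proposition 6.** *There is a constant $c_1\in(0,1)$ with the following property. Let batch $l$ be plain and completed, let $0<\delta\le1$, and let $B$ be a fixed ball of radius $c_1\delta^{1/\beta}$. For an independent context $X$,*
$$\mathbb P\big(X\in B,\ W_{l,b}(X)>\delta/4\text{ for some }b\in\mathcal A_l(X)\big)\le\frac{C\lambda}{n_l\delta^2}.$$

This holds whatever the shape of the active regions.

### 5.4 Cumulative Regret

After either kind of batch, the active arms have expected gap $\tilde O(\delta_l^{1+\alpha})$. The recursion (2) gives
$$n_l\,\delta_{l-1}^{1+\alpha}\le C\lambda R,\tag{3}$$
so each batch costs $\tilde O(R)$.

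For the lower bound, we put each difficult decision at the tip of a cone-shaped part of the support. A third arm dominates along the cone. The agent can then collect more samples only by pulling farther from the tip, at a proportionally higher cost.

## 6 Conclusions

We have determined the batch–regret tradeoff for smooth contextual bandits up to logarithmic factors. Two cases remain open. For two arms with $\alpha\beta>1$ and general decision regions, we prove only the upper bound. Our lower bounds for adaptive grids exclude $\nu=d$ in Theorem 1 and $\alpha\beta=d$ in Theorem 3. The algorithms also require knowledge of $\alpha$, $\beta$ and $L$.

## Appendix A. Proof of the Upper Bounds

Actions in a batch do not depend on that batch's rewards. Suppose weights on the pulls of arm $a$ in one batch are determined by the contexts, the actions and earlier batches. Hoeffding's inequality, applied conditionally, gives
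$$\mathbb P\Big(\Big|\sum_iw_i(Y_i-f_a(X_i))\Big|>\sqrt\lambda\,\|w\|_2\Big)\le2e^{-2\lambda}\le T^{-4}.\tag{4}$$
Also, for any way of choosing $A_t$, Assumption 3 gives
$$\mathbb E\big[\Delta_{A_t}(X_t)\,\mathbf 1\{\Delta_{A_t}(X_t)\le u\}\big]\le KLu^{1+\alpha}.\tag{5}$$

### A.1 Proof of Proposition 5

In a forced batch, $\psi(s_l)$ is at most each of the two terms defining $\psi_1(s_l)$. These two inequalities and the definition of $r_l$ give
$$r_l\le h_l,\qquad r_l\le R\delta_l^q,\qquad 2\lambda\delta_l^{-2}\le n_lr_l^d\le4\lambda\delta_l^{-2}.\tag{6}$$

Take a maximal $r_l/2$-separated subset of $S$. It has at most $Cr_l^{-d}\le CT$ points, and the ball of radius $r_l/2$ around each has mass at least $cr_l^d$. By (6), Step 1 misses a given ball with probability at most $T^{-4}$. If it misses none, then $S\subseteq\hat S$.

Condition on the past and on Step 1. There are at most $CT$ anchors. For each anchor $z$, the ball $B(z,2r_l)$ contains a ball of radius $r_l$ centered in $S$. Lemma 12, together with (1), (4) and (6), shows that the estimate at $z$ has error at most $C\delta_l$, except with probability $2T^{-4}$.

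Spanner weights have $\ell_1$ norm at most $2D$, and each cube has diameter at most $Ch_l$. A second use of (1) therefore gives a constant $C_1\ge1$ with
$$|\hat f_a(x)-f_a(x)|\le C_1\delta_l\qquad\text{for all }x\in\hat S\cap[0,1]^d,\ a\in\mathcal A_l(x).$$
By induction, a nonempty $\mathcal A_l(x)$ contains all optimal arms. For $x\in\hat S$, Step 5 keeps them, and keeps only arms of gap at most $4C_1\delta_l$. A union bound over at most $T$ batches completes the proof. ∎

### A.2 Proof of Proposition 6

Condition on the earlier batches. Draw an auxiliary action $A$ at $X$ by the rule of batch $l$. With the batch itself, this gives $n_l+1$ i.i.d. context–action pairs.

Fix an arm $b$ and let $m=\lceil256D\lambda/\delta^2\rceil$. Consider the pairs with context in $B$ and action $b$. Remove a spanner of their contexts, then a spanner of the rest, and repeat $m$ times or until none remain. At most $mD$ pairs are removed.

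Each remaining context is reproduced by each of the $m$ disjoint spanners. Averaging these representations gives weights with $\|w\|_1\le2D$ and $\|w\|_2^2\le4D/m$. Its width, computed from the other $n_l$ pairs, is thus at most
$$2\sqrt{D\lambda/m}+2DL'(2c_1)^\beta\delta\le\delta/4$$
when $c_1$ is small. By exchangeability,
$$\mathbb P\big(X\in B,\ A=b,\ W_{l,b}(X)>\delta/4\big)\le\frac{mD}{n_l+1}.$$
Given $X$ and the batch, each active arm equals $A$ with probability at least $1/K$. Multiplying by $K$ and summing over $b$ proves the claim. ∎

### A.3 Bounding the Cumulative Regret in Theorem 1

Let $\mathcal E$ be the event that the conclusion of Proposition 5 holds and that
$$|\hat f_a(X_t)-f_a(X_t)|\le W_{l,a}(X_t)\tag{7}$$
for every completed plain batch $l$, every arm $a$ and every $t>t_l$. By (1) and (4), $\mathbb P(\mathcal E^c)\le C/T^2$, so $\mathcal E^c$ contributes $O(1)$ regret. On $\mathcal E$, no optimal arm is eliminated at a future context. We bound the regret on $\mathcal E$ in three groups. We use $\delta_l\ge1/T$ to replace $\lambda_h$ by $C\lambda$ in Lemma 4.

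**Group 1: pulls in batch $l$ with gap at most $8C_1\delta_{l-1}$.** By (5) and (3), these cost at most $C\lambda R$. This group contains all of batch 1. It also contains every pull of an active arm in a batch that follows a forced batch.

**Group 2: the other pulls in a forced batch $l$.** Such a pull of $a$ at $x$ is due to an anchor $z$ with $|x-z|<2r_l\le2h_l$. Since $a$ is active at $z$,
$$\Delta_a(z)\le4C_1\delta_{l-1}\le\Delta_a(x)/2.$$
Also $\Delta_a(x)\ge\delta_l=h_l^\beta$. Hence $x\in Z(h_l)$. Because $\Delta_a$ is Lipschitz, $\Delta_a(x)\le2(\Delta_a(x)-\Delta_a(z))\le Cr_l$.

By Lemma 4, at most $C\lambda^{2K-2}\delta_l^{2-q}$ anchors lie within $2h_l$ of $Z(h_l)$. Each anchor's ball has mass at most $Cr_l^d$, and the contexts of Step 3 are independent of the anchors. By (6), the expected cost is at most
$$Cn_l\lambda^{2K-2}\delta_l^{2-q}r_l^{d+1}\le C\lambda^{2K-1}\delta_l^{-q}r_l\le C\lambda^{2K-1}R.$$

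**Group 3: the other pulls in batch $l+1$, when batch $l$ is plain.** Suppose the pulled arm $a$ has gap in $(\delta,2\delta]$, where $\delta=2^i\delta_l\le1$ and $i\ge0$. Then $X_t\in Z(\delta^{1/\beta})$. If $a^*$ is optimal at $X_t$, the elimination rule gives
$$\Delta_a(X_t)\le2W_{l,a}(X_t)+2W_{l,a^*}(X_t),$$
so one of these widths exceeds $\delta/4$.

By Lemma 4, $Z(\delta^{1/\beta})$ is covered by $C\lambda^{2K-2}\delta^{2-q}$ balls of radius $c_1\delta^{1/\beta}$. Proposition 6 then bounds the expected cost per round by
$$\sum_{\delta}C\delta\cdot\lambda^{2K-2}\delta^{2-q}\cdot\frac{\lambda}{n_l\delta^2}\le C\lambda^{2K-2}\frac{\delta_l^{1-q}}{R^{s_l}}=C\lambda^{2K-2}\delta_l^{1+\alpha}.$$
Here we used $q\ge2$, and $R^{s_l}=\delta_l^{-(q+\alpha)}$ for a plain batch. By (3), the batch costs at most $C\lambda^{2K-1}R$.

Summing over the batches proves the upper bound. ∎

### A.4 The Upper Bound in Theorem 3

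Replace $\psi(s)$ by $s/(2+d/\beta)$, so that $s_M=(1-\gamma^M)/(1-\gamma)$ and $n_lh_l^d\ge\lambda\delta_l^{-2}$. Make every batch plain. In Step 3, also discard $a$ wherever $W_{l,a}(x)>C_2\delta_l$, for a constant $C_2$ fixed below. Hu et al. (2022) similarly discard arms that cannot be estimated.

Implement the uniform choice as follows. Draw $\xi_t$ uniformly from all $K$ arms and pull it if it is active. Otherwise pull a uniformly random active arm.

Fix $t>t_l$ and an arm $a$ that is optimal at $X_t$. Select the rounds $i$ of batch $l$ with $X_i\in S_a\cap B(X_t,h_l)$ and $\xi_i=a$. Given $X_t$, this selection is i.i.d. By Assumption 4 and Lemma 12, except with probability $T^{-4}$ the selected rounds carry weights reproducing $X_t$ with $\sqrt\lambda\|w\|_2\le C\delta_l$ and $\|w\|_1\le C$.

With probability at least $1-C/T^2$, this and (7) hold for all $l,t,a$. Suppose inductively that optimal arms lie in $\mathcal A_l(X_i)$ for all $i>t_{l-1}$. The selected rounds are then pulls of $a$, so $W_{l,a}(X_t)\le C_2\delta_l$ for a suitable $C_2$. Thus $a$ survives, and every survivor has gap at most $4C_2\delta_l$. By (5) and (3), each batch costs at most $C\lambda R$. ∎

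## Appendix B. Proof of the Lower Bounds

### B.1 The Hard Instances

We build families with $J$ scales, using $J=1$ for fixed grids and $J=M$ for adaptive grids. A scale is a dyadic number $h\le cJ^{-C}$, and its gap is $\delta=2^{-7}h^\beta$.

Each scale has $N$ *cells*, which are cubes of side $h$. All cells have disjoint interiors. Each cell $i$ contains a *core* and supports a bump $\varphi_i$, which is a rescaled copy of a fixed smooth function with values in $[0,1]$ and equals 1 on the core. For signs $\omega_i\in\{\pm1\}$, set
$$f_1=\tfrac12,\qquad f_2=\tfrac12+\sum_i\omega_i\,\delta_{(i)}\varphi_i,$$
where $\delta_{(i)}$ is the gap of the cell's scale. The supports are disjoint, so $f_2$ has bounded Hölder norm. Rewards are Bernoulli, unspecified arms have mean zero, and $P$ is uniform on $S$. We write $p$ for the mass of one core of a given scale.

**Family A ($K\ge2$ and $\alpha\beta\le d$, with $\alpha\beta<d$ if $J>1$).** Give each scale its own dyadic subcube of volume of order $1/J$. Split it into cubes of side $h$, and select $N\asymp h^{\alpha\beta-d}/J$ of them as cells. The core is the concentric cube of side $h/4$. The bump vanishes outside the concentric cube of side $h/2$. Obtain $S$ by deleting from $[0,1]^d$ the open shells between these two cubes.

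Arms 1 and 2 tie on $S$ outside the cores, and differ by $\delta$ on a core. The cores of one scale have mass $Np\asymp\delta^\alpha/J$. Summing over scales gives Assumption 3.

Within a subcube of scale $h$, each of $S,S_1,S_2$ is a union of cubes of side $h/8$. The tie set also fills at least half of each cube of side $h$, and hence half of every larger dyadic cube containing it. The first fact handles radii up to $Ch$ and the second handles larger radii. So Assumptions 2 and 4 hold.

**Family B ($K\ge3$ and $\alpha\beta>1$, with $\nu<d$ if $J>1$).** Here $1\le\nu\le d$. Write $x=(\frac12+u,y)$ with $y\in[0,1]^{d-1}$. For $d=1$, the variable $y$ is absent.

Grow a tree of dyadic cubes from $[0,1]^{d-1}$. Each cube at level $i-1$ keeps
$$2^{\lfloor i(d-\nu)\rfloor-\lfloor(i-1)(d-\nu)\rfloor}\le2^{d-1}$$
of its children. At the first level with at least $J$ cubes, assign one cube to each scale and stop the other branches.

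For the scale $h=2^{-H}$, continue to level $H$, which gives $N\asymp h^{\nu-d}/J$ cubes. Below each of them keep a single chain of descendants, whose member at level $H+2$ lies in the concentric cube of side $h/2$. End the chain at side $\sigma$, the largest dyadic number with
$$\sigma\le h^{1+(\alpha\beta-\nu)/d}/8.$$
Since $0\le\alpha\beta-\nu\le d(\beta-1)$, we have $8\delta\le\sigma\le h/8$.

The support $S$ consists of two kinds of sets:

- a *box* $\{2^{-i-1}\le u\le2^{-i}\}\times Q$ for each tree cube $Q$ at a level $i\ge1$;
- a *core* $\{-2\sigma\le u\le-\sigma\}\times Q$ for the last cube $Q$ of each chain.

The cells are the sets $\{|u|\le h/2\}\times Q$ with $Q$ at level $H$. Each bump equals 1 on the concentric cube of side $h/2$, which contains the core. Finally, let $f_3=\frac12+\frac u2$ on $[0,1]^d$, extended smoothly.

The boxes and cores have bounded aspect ratios. Every point of one is within $C2^{-i}$ of its ancestor box at level $i$, which has volume $2^{-id}/2$. This gives Assumption 2.

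On a box, arm 3 is optimal and every other arm has gap at least $u/4$, because $u\ge\sigma/2\ge4\delta$ wherever a bump is nonzero. On a core, all positive gaps are at least $\delta$. The boxes at level $i$ have total volume at most $2^{-i\nu}$, and $Np\asymp N\sigma^d\asymp\delta^\alpha/J$. Thus, for $\epsilon\le1$,
$$P(0<\Delta_a\le\epsilon)\le C\epsilon^\nu+C\epsilon^\alpha\le C\epsilon^\alpha,$$
which is Assumption 3.

### B.2 A Testing Bound

Fix a policy and one scale, and draw all the signs uniformly. In both families, the optimal arm on core $i$ is 2 if $\omega_i=1$ and 1 otherwise. All other arms have gap at least $\delta$ there.

Let $\mathcal F_n$ be generated by the seed and by the contexts, actions and rewards of the first $n$ rounds. Let $v_n$ be the expected number of pulls of arm 2 in a cell during those rounds, averaged over $\omega$ and the $N$ cells of this scale.

**Lemma 7.** *Let $t>n$ and $E\in\mathcal F_n$. Suppose that, on $E$, the action $A_t$ uses no reward after round $n$. Then*
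$$\mathbb E\,\Delta_{A_t}(X_t)\ge\frac{Np\delta}{2}\Big(\mathbb P(E)-\sqrt{11\delta^2v_n}\Big).$$

*Proof.* Let $\mathrm{TV}_{\omega,i}$ be the total variation distance on $\mathcal F_n$ between $\omega$ and the instance with sign $i$ reversed. Only pulls of arm 2 in cell $i$ distinguish them. Each contributes at most $22\delta^2$ to the Kullback–Leibler divergence, since the means lie in $[1/4,3/4]$ and differ by at most $2\delta$. By the chain rule, Pinsker's inequality and Jensen's inequality, the average of $\mathrm{TV}_{\omega,i}$ is at most $\sqrt{11\delta^2v_n}$.

Condition on $X_t$ lying in core $i$. The events $E\cap\{A_t\ne1\}$ and $E\cap\{A_t\ne2\}$ cover $E$. They depend only on $\mathcal F_n$ and on later contexts, which are independent of $\mathcal F_n$ and $\omega$. The two instances therefore have error probabilities summing to at least $\mathbb P_\omega(E)-\mathrm{TV}_{\omega,i}$. Average over $\omega$, multiply by $p\delta$ and sum over $i$. ∎

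Now suppose the policy has regret at most $R_0$ on the whole class. In both families, $v_n\le Cnh^d$.

Family B gives a second bound. For $r>0$, the part of a cell with $u\le r$ has mass at most $C(\sigma^d+r^d)$. Every other pull of arm 2 in the cell costs at least $r/4$. Hence
$$v_n\le Cn(\sigma^d+r^d)+\frac{4R_0}{Nr}.$$
Choose $r^{d+1}=R_0/(Nn)$, and use $N\asymp\delta^{2-q}/J$ and $\sigma^d\asymp\delta^{\alpha+q-2}$. This gives
$$\delta^2v_n\le CJ\min\Big\{n\delta^{2+d/\beta},\ \ n\delta^{q+\alpha}+\big(nR_0^d\,\delta^{2+dq}\big)^{1/(d+1)}\Big\}.$$

By its definition, $\psi(s)$ is either at least $s/(2+d/\beta)$, or at least both $s/(q+\alpha)$ and $(s+d)/(2+dq)$. So for $\bar R\ge\max\{1,R_0\}$ and $\eta\le1$,
$$n\le J\bar R^{s}\ \text{ and }\ \delta\le\eta\bar R^{-\psi(s)}\quad\Longrightarrow\quad\delta^2v_n\le CJ^2\eta^2.\tag{8}$$

For Family A, (8) holds with $\psi(s)=s/(2+d/\beta)$. This is the relevant function in Theorem 3, and in Theorem 1 when $\alpha\beta\le1$. The next two subsections use only (8), Lemma 7 and $Np\asymp\delta^\alpha/J$, so they prove the lower bounds in both theorems.

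### B.3 Fixed Grids

Take $J=1$ and a small constant $\eta$. Suppose $t_l\le\bar R^{s_l}$. Choose the largest scale with $\delta\le\eta\bar R^{-\psi(s_l)}$.

For each $t\le t_{l+1}$, apply Lemma 7 with $n$ the last grid point before $t$ and with $E$ the whole space. By (8), the round costs at least $c\delta^{1+\alpha}$. Therefore
$$R_0\ge c_2\,t_{l+1}\,\bar R^{-(1+\alpha)\psi(s_l)},$$
where $c_2\le1$ does not depend on $l$, $M$ or $\bar R$.

With $\bar R=\max\{1,R_0/c_2\}$, this says $t_{l+1}\le\bar R^{s_{l+1}}$. Induction from $t_0=0$ gives $T\le\bar R^{s_M}$. Since $T\ge2$, we conclude that $R_0\ge c_2T^{1/s_M}$. ∎

### B.4 Adaptive Grids

The first round alone gives $R_0\ge c$. Let $\bar R=C_3M^{C_3}R_0$, where $C_3$ will be large. Set $m_0=0$ and $m_{l+1}=m_l+\lfloor\bar R^{s_{l+1}}\rfloor$, so that $m_l\le M\bar R^{s_l}$.

Take $J=M$ and $\eta=cM^{-C}$, small enough that the construction applies and that (8) gives $\sqrt{11\delta^2v_n}\le1/(2M)$. For each $l=0,\dots,M-1$, use the largest scale with $\delta\le\eta\bar R^{-\psi(s_l)}$.

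Suppose $T>m_M$. Then one of the events
$$E_l=\{t_l\le m_l,\ t_{l+1}>m_{l+1}\}\in\mathcal F_{m_l}$$
always occurs, so $\mathbb P(E_l)\ge1/M$ for some $l$. Apply Lemma 7 at scale $l$, with $n=m_l$, to each round in $(m_l,m_{l+1}]$. We obtain
$$R_0\ge\lfloor\bar R^{s_{l+1}}\rfloor\,\frac{c\,\delta^{1+\alpha}}{M^2}\ge cM^{-C}\bar R,$$
with constants independent of $C_3$. This is impossible for large $C_3$. Hence $T\le M\bar R^{s_M}$, and $R_0\ge cM^{-C}T^{1/s_M}$. ∎

### B.5 Proof of Corollary 2

Since $\alpha\le\nu\le\min\{\alpha\beta,d\}$, we have $2+d/\beta\le q+\alpha\le2+dq$ and $q-2\le d-\alpha$. The last inequality is equivalent to $(s_*+d)/(2+dq)\le\psi_0(s_*)$. So $s_*$ is a fixed point of $F(s)=1+(1+\alpha)\psi(s)$.

All slopes of $F$ are at least $\gamma_-=(1+\alpha)/(2+dq)$, and $F(s)\ge1+\gamma_*s$ with $\gamma_*<1$. By induction,
$$s_*\gamma_-^M\le s_*-s_M\le s_*\gamma_*^M.$$

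Theorem 1 now gives $\mathcal R(T,T)\ge cT^{1/s_*}$, and $\mathcal R(T,M)=\tilde O(T^{1/s_*})$ for $M=\lceil C\log\log T\rceil$. It also gives $\mathcal R(T,M)\ge cT^{(1+\gamma_-^M)/s_*}$. A polylogarithmic loss thus requires $\gamma_-^M=O(\log\log T/\log T)$, which means $M=\Omega(\log\log T)$. ∎

## Appendix C. Proof of the Covering Bound

For a difference $g=f_a-f_b$, write $\|D^kg(x)\|=\sup_{|v|=1}|\partial_v^kg(x)|$ and define
$$\rho_g(x)=\max_{0\le k\le\kappa}\|D^kg(x)\|^{1/(\beta-k)}.$$
We also write $\rho_{ab}$ for $\rho_g$. It is bounded by a constant. Well below this scale, the Taylor polynomial of $g$ dominates the remainder.

### C.1 Two Local Estimates

**Lemma 8.** *(i) If $r\ge\rho_g(x)$, then $|g|\le Cr^\beta$ on $B(x,r)$. (ii) If $x\in S$ and $0<r\le\rho_g(x)$, then $P(B(x,r)\cap\{g\ne0\})\ge cr^d$.*

*Proof.* Part (i) is Taylor's theorem.

For (ii), let $p$ be the Taylor polynomial at $x$, and let $\theta<1$ be small enough that $\theta r\le1$. Some $k\le\kappa$ has $\|D^kg(x)\|\ge r^{\beta-k}$. By equivalence of norms on $\Pi$, $\sup_{B(x,\theta r)}|p|\ge c\theta^\kappa r^\beta$.

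By Lemma 11 and Assumption 2, $|p|\ge c\theta^\kappa r^\beta$ on at least half of the mass of $B(x,\theta r)$, with $c$ independent of $\theta$. On this ball, $|g-p|\le C\theta^\beta r^\beta$. Since $\beta>\kappa$, a small constant $\theta$ makes $g$ nonzero on that half. ∎

**Lemma 9.** *Let $0<h\le r$. Suppose every point $x$ of a bounded set $V$ satisfies $r/2<\rho_g(x)\le r$ and*
$$|g(x)|\le2\sup_{z\in B(x,2h)}|g(z)-g(x)|+2h^\beta.\tag{9}$$
*Then $\mathcal N(V,h)\le C\lambda_h(r/h)^{d-1}\mathcal N(V,r)$.*

*Proof.* The claim is immediate if $r/h$ is bounded by a constant. So assume $r\ge Ah$, with $A$ a large constant.

For $x\in V$, Taylor's theorem and (9) give $|g(x)|\le Chr^{\beta-1}<(r/2)^\beta$. The maximum defining $\rho_g(x)$ is therefore attained at some $k\ge1$. We compare two bounds on integrals of
$$G=\frac{|\nabla g|}{|g|+h^\beta}.$$

*Lower bound near each point.* For $x\in V$, let
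$$\Lambda=\max_{1\le k\le\kappa}\|D^kg(x)\|h^k\ \ge\ (A/2)^{\beta-\kappa}h^\beta.$$
By (9) and Taylor's theorem, $|g|+h^\beta\le C\Lambda$ on $B(x,h/2)$. By equivalence of norms, the Taylor polynomial $p$ satisfies $\int_{B(x,h/2)}|\nabla p|\ge c\Lambda h^{d-1}$. Also $|\nabla g-\nabla p|\le Ch^{\beta-1}$ on this ball. For large $A$ we obtain
$$\int_{B(x,h/2)}G\ge ch^{d-1}.\tag{10}$$

*Upper bound at scale $r$.* Fix $x_0\in V$ and $k\ge1$ with $\|D^kg(x_0)\|>(r/2)^{\beta-k}$. The homogeneous polynomial $v\mapsto\partial_v^kg(x_0)$ has at least half its maximal modulus on a spherical cap of constant radius. That cap contains unit vectors $v_1,\dots,v_d$ with $|\zeta|\le C\sum_i|\langle\zeta,v_i\rangle|$ for all $\zeta\in\mathbb R^d$.

Since $\rho_g(x_0)\le r$, Taylor's theorem shows that $\partial_{v_i}^kg$ varies by at most $C\theta^{\beta-\kappa}r^{\beta-k}$ on $B(x_0,2\theta r)$. For a small constant $\theta$, it therefore has no zero in that ball.

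By Rolle's theorem, $g$ has at most $k$ monotone pieces on each chord parallel to $v_i$. Since $|g|\le1$, the integral of $|\partial_{v_i}g|/(|g|+h^\beta)$ over one piece is at most $2\log(1+h^{-\beta})$. Fubini's theorem gives
$$\int_{B(x_0,2\theta r)}G\le Cr^{d-1}\lambda_h.\tag{11}$$

Take $A\ge1/\theta$. By (10) and (11), an $h$-separated subset of $V\cap B(x_0,\theta r)$ has at most $C\lambda_h(r/h)^{d-1}$ points. Finally, $V$ is covered by $C\mathcal N(V,r)$ balls of radius $\theta r$ centered in $V$. ∎

### C.2 Proof of Lemma 4

Let $x\in Z(h)$ with witnessing arm $b$. Let $a$ be optimal at $x$ and put $g=f_a-f_b$. Then $g(x)=\Delta_b(x)\ge h^\beta$, so $\rho_g(x)\ge h$. Since $g\le\Delta_b$ everywhere, either alternative in the definition of $Z(h)$ implies (9).

**Case $\alpha\ge1$.** By (9) and the Lipschitz property, both $\Delta_a$ and $\Delta_b$ are at most $Ch$ on $B(x,h/2)$. By Lemma 8(ii), a subset of this ball of mass $ch^d$ has $f_a\ne f_b$. There one of the two gaps is positive. Assumption 3 now limits an $h$-separated subset of $Z(h)$ to $Ch^{\alpha-d}$ points. This proves the claim, since $\nu=\alpha$.

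**Case $\alpha<1$.** Now $\nu=\min\{1,\alpha\beta\}$. For dyadic $r\ge h$ and an integer $i\ge0$, let $V_i(r)$ be the set of $x\in S$ having an optimal arm $a$ such that:

- some arm $b$ has $r/2<\rho_{ab}(x)\le r$;
- at most $i$ arms $e$ have $\rho_{ae}(x)>r$.

These sets are empty unless $r\le C$, so only $C\lambda_h$ values of $r$ matter. We prove by induction on $i\le K-2$ that
$$\mathcal N(V_i(r),r)\le C\lambda_h^{2i}r^{\nu-d}.\tag{12}$$
We split the points of $V_i(r)$ into two types.

*Type 1: every arm $e$ with $\rho_{ae}(x)>r$ satisfies $f_e<f_a$ throughout $B(x,r)$.* Lemma 8(i), applied to the other arms, shows that $\Delta_a$ and $\Delta_b$ are at most $Cr^\beta$ on this ball. By Lemma 8(ii), one of the two gaps is positive on a subset of $B(x,r/2)$ of mass $cr^d$. So an $r$-separated set of such points has size at most $Cr^{\alpha\beta-d}\le Cr^{\nu-d}$. For $i=0$, every point has this type.

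*Type 2: some arm $e$ with $\rho_{ae}(x)>r$ satisfies $f_e\ge f_a$ somewhere in $B(x,r)$.* Then $f_a-f_e$ satisfies (9) at $x$, with $r$ in place of $h$. Choose the dyadic $r'>r$ with $r'/2<\rho_{ae}(x)\le r'$. Arm $e$ is no longer counted at scale $r'$, so $x\in V_{i-1}(r')$.

Group these points by $(a,e,r')$. By Lemma 9 and the induction hypothesis, the number of balls of radius $r$ needed to cover them is at most
$$\sum_{r'>r}C\lambda_h\Big(\frac{r'}r\Big)^{d-1}\lambda_h^{2i-2}(r')^{\nu-d}=C\lambda_h^{2i-1}r^{1-d}\sum_{r'>r}(r')^{\nu-1}\le C\lambda_h^{2i}r^{\nu-d},$$
because $\nu\le1$. This proves (12).

Finally, each $x\in Z(h)$ lies in $V_{K-2}(r)$ for the dyadic $r\ge h$ with $r/2<\rho_{ab}(x)\le r$, and it satisfies (9). Group the points by $(a,b,r)$ and apply Lemma 9 once more:
$$\mathcal N(Z(h),h)\le\sum_{r\ge h}C\lambda_h\Big(\frac rh\Big)^{d-1}\lambda_h^{2K-4}r^{\nu-d}\le C\lambda_h^{2K-2}h^{\nu-d}.\qquad∎$$

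## Appendix D. Technical Lemmas

Let $\Phi(x)\in\mathbb R^D$ be the vector of monomials of degree at most $\kappa$.

**Lemma 10 (Awerbuch and Kleinberg, 2008).** *Every bounded set $V\subseteq\mathbb R^d$ has a spanner.*

*Proof.* In the span of $\Phi(V)$, choose a basis from $\Phi(V)$ whose absolute determinant is at least half the supremum over such bases. By Cramer's rule, every element of $\Phi(V)$ has coordinates in $[-2,2]$. ∎

The next statement is the form we need of the multivariate Remez inequality.

**Lemma 11 (Brudnyi and Ganzburg, 1973).** *For each $\epsilon>0$ there is $c=c(\epsilon,d,\kappa)>0$ such that, for every ball $B$ and every nonzero $p\in\Pi$,*
$$\mathrm{vol}\{x\in B:|p(x)|\le c\sup\nolimits_B|p|\}\le\epsilon\,\mathrm{vol}(B).$$

**Lemma 12 (Local least squares).** *Let $0<r\le1$, and let $V\subseteq B(z,2r)$ have $P(V)\ge r^d/L^2$. Let $(X_i,I_i)_{i\le n}$ be i.i.d. with $X_i\sim P$ and $I_i\in\{0,1\}$. Suppose $I_i=0$ outside $B(z,2r)$, and $\mathbb P(I_i=1\mid X_i)\ge1/K$ on $V$. If $nr^d\ge\lambda$, then with probability at least $1-T^{-4}$, the least-squares weights on $\{i:I_i=1\}$ reproduce $z$ and satisfy*
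$$\|w\|_2^2\le\frac{C}{nr^d},\qquad\|w\|_1\le C.$$

*Proof.* Put $\Phi_i=\Phi((X_i-z)/(2r))$ and $\Sigma=\sum_iI_i\Phi_i\Phi_i^\top$. Each summand is positive semidefinite with norm at most $D$.

For any unit vector $\theta\in\mathbb R^D$, Lemma 11 and the density bound give $|\theta^\top\Phi_i|\ge c$ on at least half of the mass of $V$. Hence the least eigenvalue $\mu$ of $\mathbb E\Sigma$ is at least $cnr^d$.

By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), the least eigenvalue of $\Sigma$ is below $\mu/2$ with probability at most $De^{-\mu/(8D)}$. By the scalar Chernoff inequality, $\sum_iI_i\le Cnr^d$ except with probability $e^{-cnr^d}$. For large $C_0$, these probabilities sum to at most $T^{-4}$.

The weights are $w_i=I_i\Phi(0)^\top\Sigma^{-1}\Phi_i$. They satisfy $\sum_iw_i\Phi_i=\Phi(0)$, so they reproduce $z$. Moreover $\|w\|_2^2=\Phi(0)^\top\Sigma^{-1}\Phi(0)\le2/\mu$. The bound on $\|w\|_1$ follows from the Cauchy–Schwarz inequality. ∎
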